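# Counting the Most Interesting Rules: A Square-Root Law for Conjunctions in Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayardo and Agrawal showed that the best rule under many interestingness metrics lies on a support/confidence border, and found by experiment that this border is small. In the worst case, however, it holds as many rules as there are records satisfying the consequent. We prove that a little noise removes this worst case. Take any categorical data-set with $n$ attribute/value conditions and $m$ records satisfying the consequent, and erase or corrupt its entries independently at a fixed positive rate. The expected number of conjunctive rules on the border is then $O(\sqrt{m\log n}+\log^3 n\log m)$, with no minimum support and no limit on rule length. Under bit-flip noise, the order $\sqrt{m\log n}$ is attained for $m\le n\le\exp(m^{1/6})$.

We also treat their proposal to keep the best rules for each individual record. Suppose rules have bounded length and the noise gives every attribute value a probability bounded away from zero. Then $\sqrt m\,\mathrm{polylog}(mn)$ rules suffice in expectation to contain the borders of all individual records, and even of all record sets of bounded size.

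## 1. Introduction

A rule miner is useful only if its output is manageable. Bayardo and Agrawal [1] proposed returning the rules that are undominated in support and confidence. This border serves many metrics at once, under every setting of minimum support and confidence. Its practical value rests on an empirical finding: on data-sets with tens of thousands of records, it contained only hundreds of rules.

No worst-case argument can explain this finding. Let $m$ be the number of records satisfying the consequent. The border has at most $m$ points, and it can have exactly $m$ even with only $\log_2 m$ binary attributes (Section 2.1).

In this paper we show that such examples are fragile. Following smoothed analysis [16], we let an adversary choose the data-set and then perturb its entries slightly. The expected size of the border drops to about $\sqrt m$, and the number $n$ of available conditions enters only through its logarithm. Randomly missing values are enough. More generally, it suffices that records are independent and that each condition is either implied by a rule or fails with probability at least $\rho$ when the rule holds.

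The proof compares two events. We show that a rule is at most a constant times more likely to be optimal than to be optimal *by a wide margin*, apart from a negligible error. Only a few rules can have wide margins simultaneously.

The same comparison addresses a proposal left open in [1, Section 4.2]. The border may characterize only part of the population, while the pc-optimal sets introduced to repair this are very large. Bayardo and Agrawal suggested that keeping the best rules for each record might need far fewer rules. For short rules in noisy data, we prove that this costs only a polylogarithmic factor over our bound for a single border.

Table 1 summarizes the results.

| Rule set | Without noise | Expected size with noise |
|---|---|---|
| Support/confidence border | can be $m$ | $O(\sqrt{m\log n})$, attained for $n\ge m$ |
| Best rules for all gain functions | $O(\lvert D\rvert^{2/3})$ | $\tilde O(m^{1/4})$, exponent optimal |
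| Borders of all sets of at most $q$ records, rule length at most $k$ | can be $\Omega(m^2)$ | $\tilde O(\sqrt m)$ |
| PC-optimal set, rule length at most $k$ | can be $\Theta(n^k)$ | can still be $\Theta(n^k)$ |

Table 1. Sizes for a $\rho$-noisy data-set $D$ (Section 2.3). Here $\rho,k,q$ are fixed, $n$ and $|D|$ are polynomial in $m$, and $\tilde O$ hides powers of $\log m$. The lower bounds take $\rho\le 1/4$.

## 2. Preliminaries

### 2.1 Problem Statement

We are given a data-set $D$, a consequent $C$, and a set $U$ of $n\ge2$ conditions. The $m\ge2$ records satisfying $C$ are *positive* and are indexed $1,\dots,m$. The others are *negative*. A *rule* is a set $A\subseteq U$, read as a conjunction. We write

- $\mathrm{pop}(A)$ for the set of indices of positive records satisfying $A$;
- $y(A)=|\mathrm{pop}(A)|$ for the *support* of $A$;
- $x(A)$ for the number of negative records satisfying $A$.

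The *confidence* of $A$ is $y(A)/(x(A)+y(A))$.

A family of *permitted* rules is fixed in advance, for example by item or length constraints. By default all rules are permitted. The *border* is the set of maximal (support, confidence) pairs of permitted rules with positive support. An sc-optimal set in the sense of [1] holds one rule for each such pair. Minimums on support and confidence only delete points from the border, so we ignore them.

PROBLEM (BORDER SIZE): Bound the number of points on the border in terms of $m$ and $n$.

Border points have distinct supports, so there are at most $m$. To attain this, take binary attributes $0,\dots,\ell-1$ and one all-ones positive record. For each $j$, add $2^j$ positive and $2^j$ negative records whose only zero is in attribute $j$. Then $m=2^\ell$. The rules that test only for ones realize $(x,y)=(z,z+1)$ for every $0\le z<m$. Their confidence decreases strictly in $z$ and exceeds $1/2$. Every other rule of positive support has confidence $1/2$. Hence all $m$ points are on the border.

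### 2.2 Previous Bounds on the Number of Optimal Solutions

The closest earlier work is the smoothed analysis of Pareto sets, begun by Beier and Vöcking [3] and surveyed in [15]. Consider two objectives over $\ell$ binary variables, one of them linear with independent coefficients in $[0,1]$ of density at most $\phi$. The expected number of Pareto optima is then $O(\ell^2\phi)$ [2]. Extensions to more objectives appear in [4,12].

These results do not give a useful bound on the border. Support is not linear in the chosen conditions. It is linear in record weights, but perturbing those yields $O(m^2\phi)$, which exceeds the trivial bound. Noise in the entries also changes which records a rule covers. We know of no earlier sublinear bound on the border for perturbations of arbitrary data-sets.

Within data mining, Lhote [10] counts frequent patterns in random databases. Nijssen, Guns and De Raedt [14] mine the convex hull of the points $(x,y)$, which has $O(|D|^{2/3})$ vertices because it is a lattice polygon [9]. Wang and Karypis [17] mine a highest-confidence rule for each record. Yang et al. [18] describe a population-level support/deviation front over arbitrary subsets of the feature space.

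We borrow three ideas. Sorting by one objective and counting new maxima of the other follows [3]. Shifting a random outcome at bounded cost in probability is familiar from the anti-concentration arguments of Nazarov [13] and Chatterjee [5]. Sunflowers were used to thin out lists of short conjunctions by Gopalan, Meka and Reingold [8], whose bounds were sharpened by Lovett, Wu and Zhang [11]. Those two papers concern a fixed list and uniform inputs, whereas our lists depend on the data.

### 2.3 Smooth and Noisy Data

The negative records are arbitrary and fixed. If they are random and independent of the positive ones, we condition on them. The positive records are independent, but need not be identically distributed. We identify a record with the set of conditions it satisfies, and consider only outcomes of positive probability.

Let $p_t(A)$ be the probability that positive record $t$ satisfies $A$. We say that $A$ *implies* a condition $c$ if $p_t(A\cup\{c\})=p_t(A)$ for all $t$. It implies a rule $B$ if it implies every condition of $B$. In that case $\mathrm{pop}(A)\subseteq\mathrm{pop}(B)$ in every outcome.

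DEFINITION (SMOOTH): Let $0<\rho<1$. The data is *$\rho$-smooth* if, whenever $A\subseteq U$ does not imply $c$,
$$p_t(A\cup\{c\})\le(1-\rho)\,p_t(A)\quad\text{for all } t.$$

Suppose the conditions are attribute/value tests. The data is $\rho$-smooth if no value of an entry has probability above $1-\rho$ given the rest of its record. This covers any fixed data-set whose entries are erased independently with probability $\rho$, where an erased entry satisfies no test. It also covers the following model.

DEFINITION (NOISY): The data is *$\rho$-noisy* if $U$ consists of attribute/value tests, every attribute has at least two values, the entries of the positive records are independent, and each entry takes each of its possible values with probability at least $\rho$.

For example, flipping each bit of an arbitrary binary data-set with probability $\rho\le1/2$ gives $\rho$-noisy data. Class labels are never perturbed.

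### 2.4 Tail Bounds

We use four standard inequalities of Bernstein, Chernoff and Hoeffding. Let $S$ be a sum of at most $m$ independent variables with values in $[0,1]$.

- (T1) If $\mathrm{Var}\,S\le V$ and $0\le a\le V$, then $\Pr[S\ge \mathbb ES+a]$ and $\Pr[S\le \mathbb ES-a]$ are each at most $e^{-a^2/(3V)}$.
- (T2) $\Pr[S\le \mathbb ES/2]\le e^{-\mathbb ES/8}$.
- (T3) $\Pr[S\ge a]\le2^{-a}$ if $a\ge6\,\mathbb ES$.
- (T4) $\Pr[|S-\mathbb ES|\ge a]\le2e^{-2a^2/m}$.

## 3. SC-Optimality in Smooth Data

### 3.1 Definitions

Throughout this section the data is $\rho$-smooth. Order the permitted rules by increasing $x$, breaking ties in a fixed way, and write $B\prec A$ if $B$ comes earlier. This order is not random.

Two rules are *twins* if each implies the other. Twins always have the same population, so we discard every permitted rule that has an earlier permitted twin. The remaining permitted rules are *candidates*.

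DEFINITION (LEADER): A candidate $A$ is a *leader* if $y(A)>y(B)$ for every candidate $B\prec A$.

OBSERVATION 3.1: For every permitted rule $A$ there is a leader $B$ with $y(B)\ge y(A)$ and $x(B)\le x(A)$. In particular, every border point belongs to a leader.

Proof: Take the first candidate whose support is at least $y(A)$. □

The leaders therefore contain a best rule for every metric that is non-decreasing in $y$ and non-increasing in $x$, under any minimums on support and confidence. Such metrics include support, confidence, lift, conviction, Laplace value and gain.

We classify candidates by rank and by expected support. Scan the conditions of a rule and delete each one implied by those kept before it. This gives a twin $\{c_1,\dots,c_\kappa\}$ in which no condition is implied by its predecessors. Fix one such list for each candidate, and call $\kappa$ its *rank*. There are at most $n^\kappa$ candidates of rank $\kappa$, and smoothness gives
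$$p_t(A)\le(1-\rho)^\kappa\quad\text{for all } t. \tag{1}$$

Put $\mu(A)=\sum_t p_t(A)$ and $\Lambda=\ln(4n)$. Fix a threshold
$$s_0\ge256\,\rho^{-3}\Lambda^3\ln(em).$$
A candidate is *small* if $\mu(A)<s_0$. Every other candidate has a *level* $s\in\{s_0,2s_0,4s_0,\dots\}$, defined by $s\le\mu(A)<2s$. For each level $s\le m$ we define the *margin*
$$u_s=\frac{\rho^{3/2}}4\sqrt{\frac{s}{\Lambda\ln(em/s)}}.$$
The choice of $s_0$ gives $4\Lambda\le u_s\le s$. Since the levels form a geometric sequence,
$$\sum_s\frac{s}{u_s}=4\rho^{-3/2}\sum_s\sqrt{s\Lambda\ln(em/s)}=O\!\left(\rho^{-3/2}\sqrt{m\log n}\right). \tag{2}$$

DEFINITION (PROMOTION): Let $A$ have level $s$. An outcome $D'$ is a *promotion* of an outcome $D$ for $A$ if

(a) every positive record that satisfies $A$ in $D$ is unchanged in $D'$, and

(b) for every rule $B$ not implied by $A$, the difference $y(A)-y(B)$ is larger in $D'$ than in $D$ by at least $u_s$.

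### 3.2 Theoretical Implications

We first dispose of the small candidates.

LEMMA 3.2: With probability at least $1-e^{-s_0}$, every small candidate has support below $6s_0$.

Proof: Let $\kappa_0=\lceil\rho^{-1}\ln m\rceil$. Every small candidate implies a rule that has at most $\kappa_0$ conditions and expected support below $s_0$. If its rank is at most $\kappa_0$, take its list. Otherwise take the first $\kappa_0$ conditions of its list, whose expected support is at most $(1-\rho)^{\kappa_0}m\le1$.

There are at most $(n+1)^{\kappa_0}\le e^{\kappa_0\Lambda}\le e^{s_0}$ such rules. By (T3), each reaches support $6s_0$ with probability at most $2^{-6s_0}$. A union bound finishes the proof. □

The next lemma is the main step. It holds for an arbitrary event, which lets us apply it to several notions of optimality.

LEMMA 3.3: Let $A$ be a candidate of rank $\kappa\ge1$ and level $s$. Let $\mathcal E$ be any set of outcomes, and let $\mathcal E^+$ be the set of all their promotions for $A$. Then
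$$\Pr[\mathcal E]\le3(4n)^{-\kappa}+2e^8\Pr[\mathcal E^+\text{ and }y(A)<3s].$$

Proof: Write $p_t=p_t(A)$ and $\mu=\mu(A)$, and let $I_t$ indicate that record $t$ satisfies $A$. Put
$$V=\sum_tp_t(1-p_t),\qquad d=\kappa\Lambda\ge1,\qquad w=\sqrt{V/d}.$$
By (1), we have $1-p_t\ge\kappa\rho/(1+\kappa\rho)$ and $\kappa\rho\le\ln(m/s)$. Hence
$$w^2\ge\frac{\rho\mu}{(1+\kappa\rho)\Lambda}\ge\frac{\rho s}{\Lambda\ln(em/s)}.$$
This says that $\rho w\ge4u_s$. In particular $w\ge16$, so $wd=V/w\le V/16\le\mu/16$.

*Typical outcomes.* Let $Z=\sum_tp_t(1-I_t)$. It has mean $V$ and variance at most $V$. Call an outcome *typical* if
$$y(A)\le\mu+2wd\quad\text{and}\quad V/2\le Z\le3V/2.$$
By (T1), an outcome is atypical with probability at most
$$e^{-4d/3}+2e^{-V/12}\le3e^{-d}=3(4n)^{-\kappa}.$$

*A random modification.* Let $\eta=1/(wd)=w/V$. We build $D'$ from $D$ as follows. Independently for each $t$ with $I_t=0$, select record $t$ with probability $\eta p_t$. Replace each selected record by a fresh sample from its own distribution, conditioned on satisfying $A$.

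Consider the effect on the distribution of record $t$. The probability of each value that fails $A$ is multiplied by $1-\eta p_t$. The probability of each value that satisfies $A$ is multiplied by $1+\eta(1-p_t)$. The records remain independent. So for every outcome $\omega$,
$$\frac{\Pr[D'=\omega]}{\Pr[D=\omega]}=\prod_t\bigl(1+\eta(I_t-p_t)\bigr)\le e^{\eta(y(A)-\mu)}, \tag{3}$$
where $I_t$ and $y(A)$ are evaluated at $\omega$.

*The modification is often a promotion.* Fix a typical $D$, and let $R$ be the number of replaced records. Its mean is $\eta Z\in[w/2,3w/2]$. By Markov's inequality, $R\le6w$ with probability at least $3/4$.

For a condition $c$ not implied by $A$, let $R_c$ be the number of replacements that fail $c$. This is a sum of independent indicators. By smoothness its mean is at least $\rho\eta Z\ge\rho w/2\ge2u_s$. By (T2),
$$\Pr[R_c<u_s]\le e^{-u_s/4}\le e^{-\Lambda}=\frac1{4n}.$$
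So with probability at least $1/2$ we have $R\le6w$, and $R_c\ge u_s$ for all such $c$ at once.

Suppose this happens. The support of $A$ rises by exactly $R$. A rule $B$ not implied by $A$ contains a condition $c$ not implied by $A$, so its support rises by at most $R-R_c\le R-u_s$. Thus $D'$ is a promotion of $D$. Moreover, in $D'$ we have $y(A)\le\mu+2wd+6w\le\mu+8wd$.

*Conclusion.* Let $\mathcal G$ be the set of outcomes in $\mathcal E^+$ with $y(A)\le\mu+8wd$. The previous step and (3) give
$$\tfrac12\Pr[D\in\mathcal E\text{ and }D\text{ is typical}]\le\Pr[D'\in\mathcal G]\le e^8\Pr[D\in\mathcal G].$$
Since $\mu+8wd\le3\mu/2<3s$, the claim follows. □

Note that $A$ may have exponentially many competitors, but the union bound ranged only over the $n$ conditions. This is where the conjunctive form of rules is used.

THEOREM 3.4: For $\rho$-smooth data and any fixed family of permitted rules, the expected number of leaders, and hence of border points, is
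$$O\!\left(\rho^{-3/2}\sqrt{m\log n}+\rho^{-3}\log^3n\,\log m\right).$$
The implied constant is absolute.

Proof: Take $s_0$ as small as allowed. There is at most one candidate of rank $0$. Leaders have distinct supports, so by Lemma 3.2 the expected number of small leaders is at most $6s_0+1+(m+1)e^{-s_0}=O(s_0)$.

Let $A$ be any other candidate, and let $s$ be its level. Call $A$ a *clear leader* if $y(A)<3s$ and $y(A)>y(B)+u_s$ for all candidates $B\prec A$. If $A$ is a leader in some outcome, then it implies no candidate $B\prec A$. In every promotion of that outcome, it therefore exceeds all such $B$ by more than $u_s$. Lemma 3.3 gives
$$\Pr[A\text{ is a leader}]\le3(4n)^{-\kappa}+2e^8\Pr[A\text{ is a clear leader}].$$

Now sum over $A$. The first terms total at most $\sum_{\kappa\ge1}3n^\kappa(4n)^{-\kappa}=1$. In any outcome, the clear leaders of level $s$ have supports in $[0,3s)$ that are more than $u_s$ apart. There are thus at most $4s/u_s$ of them, and (2) completes the proof. □

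The theorem also applies to chi-squared value, gini and entropy gain. These metrics are convex in $(x,y)$ and minimal where confidence equals $m/|D|$ [1]. Above that confidence they are therefore non-decreasing in $y$ and non-increasing in $x$. Below it the same holds with the classes exchanged. So a best rule is a leader for $C$ or for $\neg C$. Theorem 3.4 bounds both sets when all records are independent and both classes are smooth.

### 3.3 Implications for the Gain Function

Up to a positive factor, the gain functions of [1] are $y-\theta x$ for $\theta>0$. Call the point $(x,y)$ of a permitted rule a *vertex* if, for some $\theta>0$, it is the only such point maximizing $y-\theta x$. Without minimums on support or confidence, every gain function is maximized at a vertex.

THEOREM 3.5: For $\rho$-smooth data, the expected number of vertices is
$$O\!\left(\rho^{-7/4}(m\log n)^{1/4}\sqrt{\log|D|}+\rho^{-3}\log^3n\,\log m\right).$$

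Proof: By Observation 3.1, every vertex belongs to a leader. Small candidates and the candidate of rank $0$ therefore contribute $O(s_0)$ as before.

For each other candidate $A$, apply Lemma 3.3 to the event that $A$ maximizes some gain function. It remains to count, in a fixed outcome, the candidates $A$ of level $s$ that have $y(A)<3s$ and admit a $\theta_A>0$ with
$$y(A)-\theta_Ax(A)\ge y(B)-\theta_Ax(B)+u_s \tag{4}$$
for all candidates $B$ not implied by $A$.

Split the level into at most $\lceil1/\rho\rceil$ bands, in each of which $\mu$ ranges over an interval $[a,a/(1-\rho))$. If $A$ implies a different candidate $B$, then $B$ fails to imply some condition of $A$. Smoothness then gives $\mu(A)\le(1-\rho)\mu(B)$. So no candidate implies another in its band.

Sort the counted candidates of one band by $x$. Let $A$ and $B$ be consecutive, with increments $\Delta x$ and $\Delta y$ from $A$ to $B$. Applying (4) to both gives
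$$\theta_B\Delta x+u_s\le\Delta y\le\theta_A\Delta x-u_s.$$
It follows that $\Delta x\ge1$, $\Delta y>u_s$, $\theta_A\ge1/|D|$ and $\theta_B\le|D|$. It also follows that
$$\ln\frac{\theta_A}{\theta_B}\ge\ln\frac{\Delta y+u_s}{\Delta y-u_s}\ge\frac{2u_s}{\Delta y}.$$

Remove the first and last candidates, and let $J$ be the number of consecutive pairs that remain. Over these pairs, $\sum1/\Delta y\le(\ln|D|)/u_s$ and $\sum\Delta y\le3s$. The Cauchy–Schwarz inequality gives $J^2\le3s\ln|D|/u_s$. The band holds at most $J+3$ counted candidates. Summing over bands and levels proves the bound. □

### 3.4 Tightness

Our lower bounds use one family of examples, which we call the *square model*. It has $m$ positive and $m$ negative records with independent binary entries. Attribute $j$ equals $1$ with probability $\pi_j\in[1/2,3/4]$ in a positive record, and with probability $\pi_j^2$ in a negative one. Both values of every attribute may be tested, and all rules are permitted.

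This model is $1/4$-noisy. For any $\rho\le1/4$, it arises by flipping the bits of a suitable random data-set at rate $\rho$. By averaging, a lower bound on an expectation in this model also holds for the perturbation of some fixed data-set.

THEOREM 3.6: Let $m$ be sufficiently large, and let $n$ be even with $m\le n\le\exp(m^{1/6})$. There is a square model with $n$ conditions whose border has expected size $\Omega(\sqrt{m\log n})$.

The proof appears in Appendix A. In this range the first term of Theorem 3.4 dominates. So for fixed $\rho\le1/4$, the largest possible expected border size is $\Theta(\sqrt{m\log n})$.

The exponents of $m$ cannot be improved even when there are few attributes.

THEOREM 3.7: There are square models with $n=O(\log^{3/2}m)$ that have, with probability tending to $1$, at least $m^{1/2-o(1)}$ border points and $m^{1/4-o(1)}$ vertices.

Proof: Let $\ell=\lceil\ln m/\ln\ln m\rceil$ and $b=\lceil m^{1/(2\ell)}\rceil$. For $1\le j\le\ell$ and $0\le i<b$, create an attribute with parameter $\frac34\exp(-ib^{-j}/3)$. Then $n=2b\ell=O(\log^{3/2}m)$. Put
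$$\sigma=(3/4)^\ell=m^{-o(1)},\qquad\delta=\sqrt{n/m}=m^{-1/2+o(1)}.$$

Let $\bar x$ and $\bar y$ be the expectations of $x/m$ and $y/m$. Since $1-\pi^2\ge(1-\pi)^2$, every rule has $\bar x\ge\bar y^2$. Equality holds for rules that test only for ones. By (T4) and a union bound over $2^n$ rules, we may assume that $x/m$ and $y/m$ are within $\delta$ of their expectations for every rule.

Testing one attribute for each $j$ realizes $\bar y=\sigma e^{-z/3}$ for every multiple $z$ of $b^{-\ell}$ in $[0,1)$. So for each $a\in[3\sigma/4,\sigma]$ there is a rule $A$ with $\bar x=\bar y^2$ and $|\bar y-a|\le\delta$.

Let $B$ be a border rule whose support and confidence are at least those of $A$. Then $y(B)/m\ge a-2\delta$, and
$$\frac{y(B)}m-O(\delta/\sigma)\le\frac{x(B)}{y(B)}\le\frac{x(A)}{y(A)}\le a+O(\delta/\sigma).$$
So $y(B)/m$ is within $O(\delta/\sigma)$ of $a$. Varying $a$ gives $\Omega(\sigma^2/\delta)$ border points.

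Next take $\theta=1/(2a)$. Every rule has $\bar y-\theta\bar x\le a/2-(\bar y-a)^2/(2a)$, with equality for $A$. Each value $(y-\theta x)/m$ is within $(1+\theta)\delta$ of its expectation. A maximizing vertex therefore has $(\bar y-a)^2=O(\delta)$. Varying $a$ gives $\Omega(\sigma/\sqrt\delta)$ vertices. □

## 4. PC-Optimality for Small Sets of Records

### 4.1 Definition

A rule $A$ *characterizes* a set $P$ of positive records if $P\subseteq\mathrm{pop}(A)$. A rule is *pc-optimal* [1] if it is maximal with respect to confidence and inclusion of populations. A pc-optimal set contains a border for the rules characterizing $P$, for every $P$.

Noise does not make such sets small. Take the square model with all $\pi_j=2/3$, fix $k$, and let $m/\log n\to\infty$. With high probability, two things hold for every rule $A$ consisting of $k$ tests for ones. First, each condition outside $A$ fails on some record of $\mathrm{pop}(A)$, so only subsets of $A$ characterize $\mathrm{pop}(A)$. Second, each subset $B$ has $x(B)/y(B)=(2/3)^{|B|}+o(1)$ by (T4), so proper subsets have lower confidence. All $\binom{n/2}k$ of these rules are then pc-optimal and have distinct populations.

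We therefore limit the size of $P$.

DEFINITION ($q$-COMPLETE): A set $\mathcal O$ of permitted rules is *$q$-complete* if the following holds whenever $|P|\le q$. For every permitted rule $A$ characterizing $P$, some $B\in\mathcal O$ characterizes $P$ and has $y(B)\ge y(A)$ and $x(B)\le x(A)$.

A $1$-complete set contains the border of each individual record, as proposed in [1, Section 4.2].

Without noise, such a set may need $\Omega(m^2)$ rules, even for rules of length one. Take $m=2h$ positive and $m$ negative records. For $1\le i\le h<t\le2h$, let the condition $c_{i,t}$ hold on the positive records $1,\dots,i$ and $t$, and on the first $i$ negative records. Then $c_{1,t},\dots,c_{h,t}$ all lie on the border for record $t$, so $h^2$ rules are needed.

### 4.2 Theoretical Implications

Fix $k,q\ge1$ and $\rho$. In this subsection the data is $\rho$-noisy, permitted rules have at most $k$ conditions, and implied constants may depend on $k$, $q$ and $\rho$.

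A *staircase* is a sequence of pairs $(A_j,P_j)$, with $|A_j|\le k$ and $|P_j|\le q$, such that $A_j$ characterizes $P_j$ and no earlier $A_i$ does. Let $\lambda$ be the length of the longest staircase in the data.

LEMMA 4.1: $\mathbb E\lambda=O(\log^{k+q}(mn))$.

Proof: Let
$$r=\left\lceil\rho^{-kq}\ln\bigl((m+1)^q(n+1)^{2k}\bigr)\right\rceil.$$
A *blank pattern* consists of disjoint sets $Q_1,\dots,Q_r$ of at most $q$ positive records each, and rules $B_1,\dots,B_r$ of at most $k$ conditions each. We require that no attribute is tested twice among these rules, and that no $B_i$ characterizes any $Q_j$.

For fixed sets and rules, the $r^2$ events "$B_i$ characterizes $Q_j$" involve disjoint entries, and each has probability at least $\rho^{kq}$. A blank pattern therefore exists with probability at most
$$\left((m+1)^q(n+1)^ke^{-\rho^{kq}r}\right)^r\le(n+1)^{-k}.$$
The rules of a staircase are distinct, so $\lambda\le(n+1)^k$ always. It thus suffices to bound $\lambda$ when there is no blank pattern.

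Drop the first pair of a staircase. Every remaining $P_j$ is non-empty, so every remaining $A_j$ tests each attribute at most once. Let $T=\lceil2rk/\rho\rceil$, and suppose that more than $(k+q+1)!\,T^{k+q}$ pairs remain.

The sunflower lemma [6] states that among more than $\ell!\,(T-1)^\ell$ distinct sets of size $\ell$, there are $T$ whose pairwise intersections all equal one *core*. We apply it to those sets $A_j\cup P_j$ that have the most common size. For the $T$ resulting pairs, let $B_j$ and $Q_j$ be the parts of $A_j$ and $P_j$ outside the core. The $B_j$ are pairwise disjoint, and so are the $Q_j$.

Take two of these pairs with $i<j$. Some record of $P_j$ fails $A_i$. This record is outside the core, because core records lie in $P_i$. It satisfies the core conditions, because they lie in $A_j$. Hence $B_i$ does not characterize $Q_j$.

An attribute has at most $1/\rho$ values, so it is tested in at most $1/\rho$ of the rules $B_j$. We can therefore choose greedily $2r$ pairs whose rules $B_j$ test disjoint sets of attributes. The rules of the first $r$ pairs and the record sets of the last $r$ form a blank pattern, which is a contradiction. So $\lambda=O(T^{k+q})$. □

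THEOREM 4.2: Fix $k,q\ge1$ and $\rho$. For $\rho$-noisy data and permitted rules of at most $k$ conditions, there is a $q$-complete set of expected size
$$O\!\left(\bigl(\sqrt{m\log n}+\log^3n\,\log m\bigr)\log^{k+q}(mn)\right).$$

Proof: Say that a candidate $A$ *leads for* $P$ if it characterizes $P$, and $y(A)>y(B)$ for every candidate $B\prec A$ that characterizes $P$. Let $\mathcal O$ be the set of candidates that lead for some $P$ with $|P|\le q$. The argument of Observation 3.1 shows that $\mathcal O$ is $q$-complete. Also, $|\mathcal O|\le(m+1)^{q+1}$ in every outcome.

Take $s_0=256(q+1)\rho^{-3}\Lambda^3\ln(em)$. The exceptional event of Lemma 3.2 then contributes at most $1$ to $\mathbb E|\mathcal O|$. Members of $\mathcal O$ with equal support, listed in the order $\prec$ together with sets for which they lead, form a staircase. So outside the exceptional event, $\mathcal O$ has at most $(6s_0+1)\lambda$ small members.

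Now let $A$ have rank $\kappa\ge1$ and level $s$. Call $A$ *clear* if $y(A)<3s$ and $A$ leads for some $P$ with $|P|\le q$, with every required inequality holding by more than $u_s$.

Suppose $A$ leads for $P$. A promotion for $A$ leaves the records of $P$ unchanged, so the same rules characterize $P$ afterwards. The earlier candidates among them are not implied by $A$, so after the promotion $A$ exceeds each of them by more than $u_s$. Lemma 3.3 gives
$$\Pr[A\in\mathcal O]\le3(4n)^{-\kappa}+2e^8\Pr[A\text{ is clear}].$$

Cover $[0,3s)$ by at most $4s/u_s$ intervals of length $u_s$. List the clear candidates of level $s$ with support in one interval as $A_1\prec A_2\prec\cdots$, and let $P_j$ witness that $A_j$ is clear. If $i<j$ and $A_i$ characterized $P_j$, we would have $y(A_j)>y(A_i)+u_s$. This is impossible within one interval, so the pairs $(A_j,P_j)$ form a staircase.

Each level thus has at most $4\lambda s/u_s$ clear candidates. Summing as in Theorem 3.4,
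$$\mathbb E|\mathcal O|=O\Bigl(s_0+\sum_s s/u_s\Bigr)\cdot\mathbb E\lambda.$$
Equation (2) and Lemma 4.1 finish the proof. □

Every $q$-complete set contains the border, and the proof of Theorem 3.6 counts only rules of length one. So for $\rho\le1/4$ and $m\le n\le m^{O(1)}$, Theorem 4.2 is optimal up to a polylogarithmic factor.

## 5. Conclusions

We have shown that a small support/confidence border is a consequence of slight noise in otherwise arbitrary categorical data. For a fixed noise rate $\rho\le1/4$ and $m\le n\le\exp(m^{1/6})$, the largest expected border size is $\Theta(\sqrt{m\log n})$, against $m$ without noise. For rules of bounded length in $\rho$-noisy data, a further polylogarithmic factor pays for the borders of all record sets of bounded size. Pc-optimal sets can remain large in the same model.

These results concern the size of the output and do not bound the time needed to mine it. They are asymptotic, and their constants are too large to predict the counts reported in [1]. We have not shown that the powers of $\rho$, or the extra logarithms in Theorems 3.5 and 4.2, are necessary.

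## Appendix A

Here we prove Theorem 3.6. Put $L=\ln n$ and $\Delta=\sqrt{mL}\le m^{7/12}$. Split the $n/2$ attributes as evenly as possible into $G=\lfloor m/(1000\Delta)\rfloor$ groups. Each group has between $\sqrt n$ and $n$ attributes. For $1\le j\le G$, give the attributes of group $j$ the parameter
$$\pi=0.6+100j\Delta/m\in[0.6,0.7].$$
A *basic* rule tests that one attribute equals $1$. We say that one rule *matches* another if it has at least the same support and confidence.

**Separating the groups.** By (T4), with probability $1-O(n^{-6})$, every rule with at most two conditions has $x$ and $y$ within $2\Delta$ of their expectations. Assume this event.

A basic rule with parameter $\pi$ has $y\ge0.59m$ and $|x/y-\pi|\le8\Delta/m$. So between basic rules of different groups, the one with higher support has strictly lower confidence. A rule with two or more conditions, or with a test for zero, has $y\le0.5m$. The empty rule has $x/y=1$.

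Thus a basic rule can be matched only by basic rules of its own group. The basic rules that are matched by no other member of their group give distinct border points. The excluded event changes the expected count by $o(1)$. Since $GL=\Omega(\sqrt{mL})$, it suffices to show that each group has $\Omega(L)$ unmatched rules in expectation.

**Binomial estimates.** Let $f$ be the binomial mass function with $m$ trials and success probability $p\in[0.36,0.7]$. Put $v=p(1-p)$. Uniformly over integers $z=pm+a$ with $\Delta/100\le|a|\le\Delta$,
$$f(z)=\Theta(m^{-1/2})\,e^{-a^2/(2vm)},\qquad\ln\frac{f(z)}{f(z+1)}=(1+o(1))\frac a{vm}. \tag{5}$$
The first estimate is the de Moivre–Laplace theorem, which is valid for $a=o(m^{2/3})$ [7]. The second follows from the identity $f(z)/f(z+1)=1+(a+1-p)/((m-z)p)$. Since $f$ is log-concave, we also have
$$f(z+i)\le f(z)\bigl(f(z+1)/f(z)\bigr)^i\quad\text{for all integers } i. \tag{6}$$

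**Counting within a group.** Fix a group with $h$ attributes and parameter $\pi$. Its basic rules have independent pairs $(y,x)$, each with mass function $f(y)g(x)$. Here $f$ and $g$ are binomial with success probabilities $\pi$ and $\pi^2$. The corresponding values of $v$ lie in $[0.21,0.24]$ and $[0.23,0.25]$.

Put $\tau=L/(mh)$. Let $W$ be the set of integer points $(y,x)=(\pi m+a,\ \pi^2m-b)$ such that
$$0.4\Delta\le a\le0.8\Delta,\qquad\Delta/100\le b\le\Delta/50,\qquad\tau/2\le f(y)g(x)\le\tau.$$

Fix one of the $\Omega(\Delta)$ possible values of $x$. By (5), the product $f(y)g(x)$ is $\Omega(n^{-0.39}/m)$ at the lower end of the range of $a$, and $O(n^{-1.3}/m)$ at the upper end. Since $\sqrt n\le h\le n$, it passes from above $\tau$ to below $\tau/2$. Its logarithm falls by $\Theta(\Delta/m)$ at each step, so $\Omega(m/\Delta)$ values of $y$ qualify. Hence $|W|=\Omega(m)$.

For $(y,x)\in W$, put $\alpha=\ln(f(y)/f(y+1))$ and $\beta=\ln(g(x+1)/g(x))$. By (5),
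$$\alpha\ge\frac\Delta m,\qquad\frac\Delta{30m}\le\beta\le\frac\Delta{10m}.$$
A point $(y+i,x+j)$ matches $(y,x)$ only if $i\ge0$ and $j\le ix/y\le i$. By (6), a given other rule of the group matches $(y,x)$ with probability at most
$$\tau\sum_{i\ge0}\sum_{j\le i}e^{-\alpha i+\beta j}=\frac{\tau}{(1-e^{-\beta})(1-e^{-(\alpha-\beta)})}=O\!\left(\frac{\tau m^2}{\Delta^2}\right)=O(1/h).$$
A rule that lands on a point of $W$ is therefore unmatched with probability $(1-O(1/h))^{h-1}=\Omega(1)$. The expected number of unmatched rules in the group is at least
$$h\cdot|W|\cdot\frac\tau2\cdot\Omega(1)=\Omega(L).\qquad\square$$
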